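# Learning Infinite Context-Free Languages in Polynomial Time from Two-Sided Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber showed that a teacher who corrects overgeneralizations makes very large classes of languages learnable in the limit. We ask which corrections make learning fast. Our main result is that the class of all infinite context-free languages is learnable in deterministic polynomial time if the teacher says, of each conjectured context-free grammar, whether it generates too much and whether it generates too little. Given any $n$ at least the size of the target grammar, the learner finds, in time polynomial in $n$, a smallest grammar that is correct on all words of length at most $n$. The result uses no parse trees and no unproved assumption. A single counterexample per conjecture also suffices, provided that omissions are reported before overgeneralizations. With the opposite order, which corresponds to learning from positive data and negative counterexamples, we prove an unconditional exponential lower bound. Infiniteness is essential too: the finite languages are learnable in polynomial time in our model if and only if $\mathrm P=\mathrm{NP}$.

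## 1 Introduction

How much help does a learner need to acquire a grammar in a reasonable time? Gold [Gol67] showed that the context-free languages cannot be identified in the limit from positive data. They can be identified from complete positive and negative data, but his method is an exhaustive search through all grammars.

Angluin [Ang87, Ang88] let the learner question a teacher, and showed that deterministic finite automata are learnable in polynomial time from membership and equivalence queries. Comparable results for context-free grammars give the learner access to the shapes of derivation trees [Sak90] or restrict the grammars (see [Cla10, Kan23]). There is a reason for this. Under cryptographic assumptions, membership and equivalence queries do not suffice even for nondeterministic finite automata [AK95].

Jain and Kinber [JK08] studied a learner that reads positive data and receives a negative counterexample whenever its conjecture overgeneralizes. Every indexed family is then learnable in the limit, again by exhaustive search. They also found a single behaviourally correct learner for all recursively enumerable languages, with at most one error in almost all conjectures. That learner errs on purpose, so that the teacher's reaction answers a question which the learner cannot decide itself. Running time was left outside their study.

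In this paper we show that deliberate errors can also remove the exhaustive search. Our learner conjectures ordinary context-free grammars. For each, it is told whether the conjectured language is a subset of the target and whether it is a superset. With this feedback *all infinite context-free languages are learnable in deterministic polynomial time*, and the grammar found is a smallest one. To our knowledge, no polynomial-time learner for this class was known for any combination of the queries of [Ang88] with context-free conjectures.

The closest earlier work concerns Boolean functions. Bshouty, Cleve, Gavaldà, Kannan and Tamon [BCG$^+$96] learn circuits from subset and superset queries in randomized polynomial time, by making these queries simulate an NP oracle. They use intersections and complements of hypotheses, which context-free grammars cannot express. Balcázar, Castro and Guijarro [BCG02] showed that DNF formulas are properly learnable with polynomially many subset and superset queries. Köbler and Lindner [KL02] made the running time polynomial with the help of a $\Sigma_3^p$ oracle. They also showed that the oracle in their general theorem cannot be lowered unless the polynomial hierarchy collapses. Our proof has two new parts, which meet at the second level of the hierarchy. Closure under union lets us work deterministically with a $\Sigma_2^p$ oracle, and the teacher of any infinite context-free language can be made to act as that oracle.

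Section 2 fixes notation, and Section 3 defines the teachers and the time measure.

In Section 4 we turn the teacher into an oracle (Theorem 5). The conjectures used for this depend only on the lengths of words. The learner need not know a single word of the target to write them.

Section 5 contains the learning algorithm (Theorem 9) and the main result (Theorem 10). We then derive exact identification and an extension to mildly context-sensitive grammars.

Section 6 shows that the hypotheses of the main result are needed. A teacher who reports overgeneralizations first forces exponential effort, however much computing power the learner has (Theorem 14). Finite languages, the easiest ones in Gold's model, are learnable in polynomial time only if $\mathrm P=\mathrm{NP}$ (Theorem 15). The same holds for infinite languages if the teacher inspects only short words (Corollary 16).

## 2 Notation and Preliminaries

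We follow [HU79] for formal languages. Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. The empty word is $\varepsilon$, and $\Sigma^{\le n}$ is the set of words of length at most $n$. We write $L\equiv_n L'$ if $L\cap\Sigma^{\le n}=L'\cap\Sigma^{\le n}$. The number of elements of $S$ is $\mathrm{card}(S)$.

A *grammar* is a context-free grammar, coded in binary as a list of rules. A string that is not a code counts as a grammar for $\emptyset$. The language of $G$ is $L(G)$, and its size $|G|$ is the length of its code. Grammars are ordered by size and then lexicographically. Let $\mathrm{size}(L)$ be the size of the least grammar for $L$. Let $\mathcal G_n$ be the set of grammars of size at most $n$, so that $\mathrm{card}(\mathcal G_n)<2^{n+1}$. We use three standard facts.

(G1) Whether $x\in L(G)$, and whether $L(G)=\emptyset$, can be decided in polynomial time, with $G$ part of the input.

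(G2) In polynomial time one can compute a grammar for the union of a list of grammars and finite automata, and a grammar for the intersection of a grammar with a deterministic finite automaton.

(G3) There is a nondecreasing polynomial $\nu$ such that, for $G\in\mathcal G_n$, the language $L(G)-\{\varepsilon\}$ has a grammar in Chomsky normal form with at most $\nu(n)$ nonterminals.

A $\Sigma_2^p$ *oracle* decides sentences $(\exists u)(\forall w)\,C(u,w)$, where $C$ is a Boolean circuit. By prefix search it also finds the least witness $u$. Deciding sentences $(\forall y)(\exists z)\,\phi(y,z)$, with $\phi$ in 3-CNF, is $\Pi_2^p$-complete [Sto76, Wra76]. Hence any procedure for these sentences implements a $\Sigma_2^p$ oracle.

## 3 Learning with Two-Sided Corrections

A *learner* is a deterministic Turing machine that may write a grammar $H$, called a conjecture, and receive a teacher's response. Writing $H$ counts towards its running time.

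**Definition 1** Let $L$ be the target language.

(a) The *two-sided teacher* says whether $L(H)\subseteq L$ (a *subset query*) and whether $L\subseteq L(H)$ (a *superset query*). It gives no counterexamples.

(b) A *positive-first teacher* returns a shortest word of $L-L(H)$ if there is one, and otherwise a shortest word of $L(H)-L$.

(c) A *negative-first teacher* returns a shortest word of $L(H)-L$ if there is one, and otherwise a shortest word of $L-L(H)$.

In (b) and (c), the teacher says "correct" if $L(H)=L$. A counterexample is marked as positive or negative, and the learner need not read all of it.

Teachers (b) and (c) are both equivalence oracles in the sense of [Ang88]. Teacher (c) corresponds to the model of [JK08] with a text that supplies a missing word as soon as the conjecture stops overgeneralizing.

**Definition 2** A learner $\mathbf M$ *learns a class $\mathcal L$ in polynomial time* from a given kind of teacher if there is a polynomial $p$ with the following property. For every $L\in\mathcal L$, every such teacher for $L$, and every $n\ge\mathrm{size}(L)$, on input $n$ the learner halts within $p(n)$ steps and outputs a grammar $G$ with $L(G)\equiv_n L$.

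It is customary to allow time polynomial in the length of the longest counterexample. For grammars this can be abused, since a small conjecture can provoke an exponentially long counterexample and so buy exponential time. Definition 2 gives no such credit. Corollary 11 will recover the customary guarantee.

**Proposition 3** *Let $X=\Sigma^{\le n}$. Each of the following can be done in polynomial time with $O(n)$ queries.*

*(a) With superset queries, decide whether a given $x\in X$ is in $L$.*

*(b) With superset queries, find a word of $(L\cap X)-L(H)$ or report that there is none.*

*(c) With subset queries, find a word of $(L(H)\cap X)-L$ or report that there is none.*

PROOF. For (a), note that $x\in L$ iff $L\not\subseteq\Sigma^*-\{x\}$. Now let $K$ be regular. The set $(L\cap K)-L(H)$ is empty iff $L\subseteq L(H)\cup(\Sigma^*-K)$. The set $(L(H)\cap K)-L$ is empty iff $L(H)\cap K\subseteq L$. By (G2), each test takes one query. Using the sets $K=\{x\}$ and $K=X\cap x\Sigma^*$, we build the required word letter by letter. ∎

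## 4 The Teacher as an Oracle

The only property of infinite targets that we need is that their sets of word lengths have no long gaps.

**Proposition 4** *Suppose $L$ is infinite and $\mathrm{size}(L)\le n$. Let $g=2^{\nu(n)}$. Then any $g$ consecutive natural numbers include the length of a word of $L$.*

PROOF. By (G3), $g$ is a pumping constant for $L$. Pump a shortest word of $L$ among those of length at least $g$. This gives words of $L$ of lengths $a+bi$ for all $i\ge0$, where $1\le b\le g$ and the original word has length $a+b$. By minimality, $a<g$. Such a progression meets every interval of $g$ natural numbers. ∎

The next theorem is a polynomial-time counterpart of the deliberate error in [JK08, Theorem 52].

**Theorem 5** *Given $n$ and a sentence $\Phi=(\forall y)(\exists z)\,\phi(y,z)$ with $\phi$ in 3-CNF, one can compute, in time polynomial in $n+|\Phi|$, a grammar $H$ such that for every infinite $L$ with $\mathrm{size}(L)\le n$,*
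$$L\subseteq L(H)\iff\Phi\text{ is true}.$$

PROOF. If $\Phi$ is true, $H$ will generate every word. Otherwise it will omit all words of $g$ consecutive lengths, and the teacher must object. The arithmetic coding of $\Phi$ is of the kind used for integer expressions [Sto76] and one-letter grammars [Huy84].

Let $y=(y_1,\dots,y_a)$, let $\phi$ have $c$ clauses, and put $d=a+c$. Write the numbers below $8^d$ in base 8. Assign one digit position to each $y_i$ and one to each clause. For a literal $l$, let $e(l)$ have digit 1 at each clause containing $l$. If $l$ is the positive literal $y_i$, let it also have digit 1 at $y_i$. Its other digits are 0. Let $e_j$ have digit 1 at clause $j$ and 0 elsewhere. Adding sets elementwise, define
$$Q_1=\sum_{v\text{ a variable}}\{e(v),e(\neg v)\}\;+\;\sum_{j=1}^c\{0,e_j,2e_j\},$$
where $v$ ranges over the variables in $y$ and $z$. No digit of such a sum exceeds 5, so there are no carries.

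For $y\in\{0,1\}^a$, let $q_y$ have the bits of $y$ at the first $a$ positions and digit 3 at every clause. A choice of summands in the first sum is a truth assignment. The second sum can raise the digit of a clause to 3 exactly when the clause has a true literal. Thus
$$q_y\in Q_1\iff(\exists z)\,\phi(y,z).$$

Let $Q_0$ consist of the numbers below $8^d$ that are not of the form $q_y$. Such a number has a forbidden digit at some position and arbitrary digits elsewhere. So $Q_0$ is a union of $d$ sums, each of $d$ sets with at most 8 elements. Put
$$Q=Q_0\cup Q_1\cup\{q\mid q\ge8^d\}.$$
Then $Q$ contains every natural number iff $\Phi$ is true.

Let $g=2^{\nu(n)}$, and let $H$ generate $\{x\mid\lfloor|x|/g\rfloor\in Q\}$. To construct $H$, use nonterminals $D_i$, where $D_0$ generates $\Sigma$ and $D_{i+1}\to D_iD_i$. These give $\Sigma^m$ by a grammar of size polynomial in $\log m$. Sums of sets of lengths correspond to concatenations, and unions to alternatives. This yields the words whose lengths lie in $g\cdot(Q_0\cup Q_1)$. Concatenate that language with
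$$\Sigma^{\le g-1}=\prod_{i<\nu(n)}\bigl(\{\varepsilon\}\cup\Sigma^{2^i}\bigr),$$
and take the union with $\Sigma^{g8^d}\Sigma^*$. All numbers involved have polynomially many bits, so the construction takes polynomial time.

If $\Phi$ is true, then $L(H)=\Sigma^*$. Otherwise some $q$ is not in $Q$, and $H$ generates no word with length in $[gq,gq+g)$. By Proposition 4, $L$ contains such a word. ∎

## 5 Polynomial-Time Learning

We now learn with the help of a $\Sigma_2^p$ oracle. The natural approach would count the grammars consistent with all answers so far. But consistency with a "yes" answer is itself a universal statement, and this approach leads to the third level of the hierarchy. Our learner will count only sets whose membership can be tested in polynomial time.

The counting uses the hashing method of Sipser [Sip83] and Stockmeyer [Sto85]. Köbler and Lindner [KL00] applied this method to learning from membership and equivalence queries. We prove the form that we need.

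**Proposition 6** *Let $A(h)$ and $R(h,y,w)$ be circuits, with $A$ satisfiable. Put*
$$\mathrm{cost}(h)=\max_y\ \mathrm{card}(\{w\mid R(h,y,w)\}),\qquad \mathrm{opt}=\min\{\mathrm{cost}(h)\mid A(h)\}.$$
*Given the circuits and $t\ge1$ in unary, a polynomial-time machine with a $\Sigma_2^p$ oracle can find $h$ such that $A(h)$ holds and $\mathrm{cost}(h)\le(1+1/t)\,\mathrm{opt}$.*

PROOF. The oracle finds an $h$ with $A(h)$ and cost 0 if one exists. So assume $\mathrm{opt}\ge1$.

Let $y$ have $a$ bits and $w$ have $b$ bits. Choose the least $u\ge1$ such that $(1+1/t)^u\ge4\ell$, where $\ell=a+ub+1$. Since $(1+1/t)^u\ge u(u-1)/(2t^2)$, the number $u$ is polynomially bounded. Let $Z(h,y)\subseteq\{0,1\}^{ub}$ be the $u$-th Cartesian power of $\{w\mid R(h,y,w)\}$.

Say that a list $B_1,\dots,B_\ell$ of $j\times ub$ matrices over $\mathrm{GF}(2)$ *isolates* $h$ if the following holds. For every $y$ and every $z\in Z(h,y)$, there is an $i$ such that $B_iz\ne B_iz'$ for all $z'\in Z(h,y)-\{z\}$. A failure is witnessed by $y$, $z$, and one $z'$ for each $i$. Hence isolation is a coNP property. We make two observations.

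(i) If some list isolates $h$, then $\mathrm{cost}(h)^u\le\ell2^j$. Indeed, the map sending $z$ to $(i,B_iz)$, with $i$ as in the definition, is injective on $Z(h,y)$.

(ii) If $\mathrm{cost}(h)^u\le2^{j-1}$, then some list isolates $h$. For fixed $y$ and $z$, a random matrix makes $z$ collide with another element of $Z(h,y)$ with probability at most $1/2$. So a random list fails at $(y,z)$ with probability at most $2^{-\ell}$. There are at most $2^{\ell-1}$ pairs $(y,z)$.

Use the oracle to find the least $j\ge1$ for which some $h$ satisfying $A$ has an isolating list, and find such an $h$. By (ii), $j\le\lceil u\log_2\mathrm{opt}\rceil+1\le ub+1$. In particular, $2^j\le4\,\mathrm{opt}^u$. By (i),
$$\mathrm{cost}(h)^u\le4\ell\,\mathrm{opt}^u\le\bigl((1+1/t)\,\mathrm{opt}\bigr)^u.\qquad∎$$

For the rest of this section let $X=\Sigma^{\le n}$. Let $k$ be the least positive integer with $k\cdot\mathrm{card}(X)<2^k$, so that $k=O(n)$. A *table* is a $k\times k$ array $T=(G_{ij})$ of members of $\mathcal G_n$. It defines the set
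$$F_T=X\cap\bigcap_{i=1}^k\bigcup_{j=1}^kL(G_{ij}).$$
Tables serve as approximate majority votes, as do the amplifiers of [BCG$^+$96].

**Proposition 7** *For every nonempty $V\subseteq\mathcal G_n$ there is a table $T$ such that, for each $x\in X$, at most $(1-\frac1{2k})\,\mathrm{card}(V)$ members of $V$ disagree with $F_T$ on $x$.*

PROOF. Choose the entries independently and uniformly from $V$. Let $\rho(x)$ be the fraction of members of $V$ that generate $x$. If $\rho(x)\ge1/2$, then $x\notin F_T$ with probability at most $k2^{-k}$. If $\rho(x)<1/(2k)$, then $x\in F_T$ with probability at most $2^{-k}$. By the choice of $k$, some table avoids all these events. For this table, $x\notin F_T$ implies $\rho(x)<1/2$, and $x\in F_T$ implies $\rho(x)\ge1/(2k)$. ∎

**Proposition 8** *For every nonempty $C\subseteq X$ there is a list $S$ of $n+1$ words of $C$ such that each $G\in\mathcal G_n$ with $S\subseteq L(G)$ generates at least half of $C$.*

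PROOF. Choose the words independently and uniformly from $C$. A grammar generating less than half of $C$ generates them all with probability less than $2^{-(n+1)}$. There are fewer than $2^{n+1}$ grammars in $\mathcal G_n$. ∎

**Theorem 9** *With a $\Sigma_2^p$ oracle, the class of all context-free languages is learnable in polynomial time from the two-sided teacher, and also from a positive-first teacher. The learner makes $O(n^4)$ conjectures and outputs the least grammar $G$ with $L(G)\equiv_nL$.*

PROOF. We first describe the idea. The learner would like a counterexample to $F_T$, because any such word eliminates many candidate grammars. It cannot conjecture $F_T$, which may have no small grammar. However, it can test $L\cap X\subseteq F_T$ one row at a time. If this inclusion holds, it tries to cover $F_T$ from inside by small grammars. Each attempt either exposes a word of $F_T-L$ or covers a constant fraction of what remains. If the cover is completed, then $F_T$ has a small grammar after all.

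We now give the algorithm. The learner keeps a list of words, each labelled according to its membership in $L$. Initially the list is empty. Let $V$ be the set of members of $\mathcal G_n$ consistent with the list. This set is never written out. When Proposition 6 is applied, words, grammars and tables are given unique codes of fixed length, and the circuits come from (G1).

**Stage $s$**

1. Apply Proposition 6 with $t=4k$. Here $h$ ranges over tables $T$, and the cost of $T$ is
$$\max_{x\in X}\ \mathrm{card}(\{G\in V\mid G\text{ disagrees with }F_T\text{ on }x\}).$$
Let $F=F_T$ for the table found. Let $H_i$ be a grammar for the union of its $i$-th row.

2. For each $i$, search for a word of $(L\cap X)-L(H_i)$ by Proposition 3(b). If one is found, record it as positive and go to stage $s+1$.

3. Let $U=\emptyset$. While the oracle reports that $C=F-U$ is nonempty, do the following.

   (a) Apply Proposition 6 with $t=2$. Here $h$ ranges over lists $S$ of $n+1$ words of $C$, and the cost of $S$ is
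   $$\max_{G\in\mathcal G_n}\ \mathrm{card}(\{x\in C\mid S\subseteq L(G)\text{ and }x\notin L(G)\}).$$

   (b) Test each word of $S$ for membership in $L$. If one is not in $L$, record it as negative and go to stage $s+1$.

   (c) Use the oracle to find $G\in\mathcal G_n$ with $S\subseteq L(G)\cap X\subseteq F$. Replace $U$ by $U\cup(L(G)\cap X)$. The set $U$ is stored as the list of grammars found in this way.

4. Now $U=F$. Search for a word of $U-L$ by Proposition 3(c). If one is found, record it as negative and go to stage $s+1$.

5. Use the oracle to find the least $G\in\mathcal G_n$ with $L(G)\cap X=F$. Output it and halt.

**End stage $s$**

Suppose $n\ge\mathrm{size}(L)$, and let $G_L\in\mathcal G_n$ be the least grammar for $L$.

*Each stage ends.* If step 3 is reached, then $L\cap X\subseteq F$. If step 3(c) is reached, then also $S\subseteq L$. Thus $G_L$ satisfies the condition of step 3(c). That condition is a coNP property of $G$, so the oracle finds some grammar satisfying it. By Proposition 8, the list $S$ has cost at most $\frac32\cdot\frac12\,\mathrm{card}(C)$. Hence the grammar found generates at least a quarter of $C$. The loop therefore runs $O(n)$ times, and $U\subseteq F$ throughout. In step 4, $U$ has a grammar of polynomial size by (G2).

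*There are few stages.* Every recorded word is one on which $F$ and $L$ disagree. So the grammars that remain in $V$ all disagree with $F$ on that word. By Proposition 7, their number is at most
$$\Bigl(1+\frac1{4k}\Bigr)\Bigl(1-\frac1{2k}\Bigr)\mathrm{card}(V)\le\Bigl(1-\frac1{4k}\Bigr)\mathrm{card}(V).$$
Initially $\mathrm{card}(V)<2^{n+1}$, and $G_L$ always stays in $V$. Hence at most $4k(n+1)$ words are recorded. Each stage takes polynomial time and makes $O(n^2)$ conjectures, which gives the stated bounds.

*The output is correct.* At step 5, we have $L\cap X\subseteq F$ by step 2 and $F\subseteq L$ by step 4. So $F=L\cap X$.

Finally, consider a positive-first teacher. The sign of its response answers the superset query, and subset queries occur only in step 4. In that step, conjecture $U\cup(\Sigma^*-X)$ instead. This language contains $L$, so the teacher returns a shortest negative counterexample, if there is one. It returns a word of length at most $n$ iff $U\not\subseteq L$, and such a word lies in $U-L$. The learner needs to read only $n+1$ letters of the response. ∎

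Our main result follows.

**Theorem 10** *The class of all infinite context-free languages is learnable in deterministic polynomial time from the two-sided teacher, and also from a positive-first teacher. On input $n\ge\mathrm{size}(L)$, the learner outputs the least grammar $G$ with $L(G)\equiv_nL$.*

PROOF. Run the learner of Theorem 9. Reduce the negation of each oracle question to a sentence $\Phi$ as in Theorem 5. Decide $\Phi$ with one superset query. ∎

The learner can dispense with the input $n$. Let $\lambda(L)$ be the least $m$ such that every grammar preceding the least grammar for $L$ differs from $L$ on a word of length at most $m$.

**Corollary 11** *There is a learner without input which, given either teacher for an infinite context-free language $L$, halts with the least grammar for $L$. It takes time polynomial in $\mathrm{size}(L)+\lambda(L)$.*

PROOF. Let $p$ be the time bound of Theorem 10. For $n=1,2,\dots$, run that learner for $p(n)$ steps. If it returns some $G\in\mathcal G_n$, submit $G$ as a test, and halt if $L(G)=L$. Halting in round $n$ implies $n\ge\mathrm{size}(L)$, so by Theorem 10 the output is the least grammar for $L$. The learner halts by round $\max(\mathrm{size}(L),\lambda(L))$. ∎

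If the test fails in a round $n\ge\mathrm{size}(L)$, then every counterexample to it is longer than $n$. So with a positive-first teacher, the time used at any point is polynomial in $\mathrm{size}(L)$ and the length of the longest counterexample to a test so far. This gives the customary guarantee, and counts no counterexample provoked by a deliberate error.

The argument extends to linear context-free rewriting systems, that is, nondeleting multiple context-free grammars [SMFK91].

**Corollary 12** *Fix $f\ge1$ and $r\ge2$. Theorem 10 and Corollary 11 remain true if "grammar" means a linear context-free rewriting system of fan-out at most $f$ and rank at most $r$.*

PROOF. The proofs use only (G1), (G2), Proposition 4 with some polynomial $\nu$, and the ability to write context-free conjectures. The last holds after binarization.

Unions are formed with a new start symbol. To intersect with an automaton having $q$ states, annotate each component of each nonterminal with a pair of states, as in [SMFK91]. Each rule gives at most $q^{2f(r+1)}$ rules, which proves (G2). Emptiness is decided by marking productive nonterminals, and membership reduces to intersection and emptiness. This proves (G1).

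Finally, replace each rule by a context-free rule with the same left-hand nonterminal, whose right side lists the terminals and right-hand nonterminals of the original. Nothing is copied or deleted by the original rules, so the set of word lengths is unchanged. Proposition 4 applies to the resulting grammar. ∎

## 6 Limits of Polynomial-Time Learning

Both lower bounds below rest on one cut-and-paste property of derivation trees. See [Fil11] for related bounds on grammar size.

**Proposition 13** *Let $k,m\ge1$, $\ell=(k^2+1)m$ and $N=2k\ell$. Divide each word of $\{0,1\}^\ell$ into $k^2+1$ consecutive segments of length $m$. Let $H$ be in Chomsky normal form with $v$ nonterminals. Then the set $\{x\in\{0,1\}^\ell\mid x^{2k}\in L(H)\}$ can be partitioned into at most*
$$(k^2+1)(vN^2)^{k^2}$$
*classes with the following property. Each class has an index $i$ such that, if $x$ and $y$ belong to the class and agree outside segment $i$, then $(xy)^k\in L(H)$.*

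PROOF. Fix a derivation tree for each word $x^{2k}\in L(H)$. The *span* of a nonterminal node is the interval of positions below it. Distinct nodes have distinct spans, and any two spans are nested or disjoint. A span *separates* two intervals if it contains one and is disjoint from the other.

We claim that if an interval $I$ lies to the left of an interval $J$, and no span separates them, then some span begins in $I$ and ends in $J$. Let $\alpha$ and $\beta$ be the smallest spans containing $I$ and $J$, respectively. Then $\alpha$ meets $J$ and $\beta$ meets $I$. By minimality, the two children of $\alpha$ divide $I$, and those of $\beta$ divide $J$. So $\alpha\ne\beta$, and by symmetry we may assume $\alpha\subsetneq\beta$. Then $\alpha$ lies in the left child of $\beta$, which ends in $J$. Since $\alpha$ meets $J$, it also ends in $J$. The right child of $\alpha$ is the required span.

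Let $I(b,i)$ be the interval occupied by segment $i$ of the $b$-th copy of $x$. For $b<b'$, there is at most one $i$ for which no span separates $I(b,i)$ and $I(b',i)$. Indeed, by the claim, two such indices would give two spans that overlap without being nested.

There are $k^2$ pairs consisting of an odd $b$ and an even $b'$. Hence, for some $i$, each of these pairs has a span separating $I(b,i)$ and $I(b',i)$. Choose such an $i$ and such spans. Classify $x$ by $i$, the chosen spans, and their nonterminals. The number of classes is as stated.

Let $x$ and $y$ be in one class and agree outside segment $i$. Cut both trees at the chosen nodes. Corresponding pieces cover the same positions and have the same nonterminals at their roots and holes. So taking each piece from either tree gives a derivation tree.

Positions in one piece lie in the same chosen spans. Hence no piece meets both an $I(b,i)$ with $b$ odd and an $I(b',i)$ with $b'$ even. Take the pieces of the latter kind from the tree for $y^{2k}$, and all others from the tree for $x^{2k}$. The resulting tree derives $(xy)^k$. ∎

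We first reverse the order of the corrections. The adversary follows Angluin's method of approximate fingerprints [Ang90]. Repeated blocks are also used in [AK95].

**Theorem 14** *There is a constant $c>0$ such that the following holds for all large $k$. There are a number $N=O(k^6)$ and a class $\mathcal L_k$ of cofinite languages, each accepted by a nondeterministic automaton with $O(k^6)$ states. For every deterministic learner, computable or not, some $L\in\mathcal L_k$ and some negative-first teacher for $L$ force the learner to write at least $2^{ck}$ symbols in order to produce a grammar $G$ with $L(G)\equiv_NL$.*

*In particular, the infinite regular languages are not learnable in polynomial time from a negative-first teacher.*

PROOF. Take $m=k^3$ in Proposition 13, which determines $\ell$ and $N$. Define
$$\mathrm{Bad}=\{(xy)^k\mid x,y\in\{0,1\}^\ell,\ x\ne y\},\qquad K=\Sigma^*-\mathrm{Bad}.$$
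For a $k\times\ell$ matrix $A$ over $\mathrm{GF}(2)$, put
$$L_A=K\cup\{(xy)^k\mid x,y\in\{0,1\}^\ell,\ Ax=Ay\}.$$
Let $\mathcal L_k$ consist of these languages.

The language $L_A$ is the union of two sets, each accepted with $O(N)$ states. The first consists of the words not of the form $(xy)^k$ with $x,y\in\{0,1\}^\ell$. An automaton detects a wrong length or a letter outside $\{0,1\}$, or guesses two different letters at distance $2\ell$. The second consists of the binary words $x_1y_1\cdots x_ky_k$, with blocks of length $\ell$, such that $A_jx_j=A_jy_j$ for each row $A_j$ of $A$. Here an automaton needs only the position and one parity bit.

Suppose a grammar in Chomsky normal form with $v$ nonterminals agrees with $K$ on the words of length $N$. It generates every $x^{2k}$ and no word of $\mathrm{Bad}$. So each class of Proposition 13 has at most $2^{\ell-m}$ members. It follows that
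$$2^{k^3}\le(k^2+1)(vN^2)^{k^2}\le(2vN^2)^{k^2},$$
and so $v\ge2^{k-1}/N^2$. By (G3), there is a constant $c\in(0,1)$ such that, for large $k$, no grammar $H$ of size less than $2^{ck}$ satisfies $L(H)\equiv_NK$.

Run the learner for as long as it has written fewer than $2^{ck}$ symbols, treating a final output as one more conjecture. Answer each conjecture $H$ as follows.

*Case 1:* $L(H)$ meets $\mathrm{Bad}$. Return the least word of $L(H)\cap\mathrm{Bad}$ as a negative counterexample.

*Case 2:* $L(H)\subseteq K$. Return a shortest word of $K-L(H)$ as a positive counterexample. By the size bound, there is one of length at most $N$.

Fewer than $2^k$ words are returned in Case 1. Each belongs to $L_A$ with probability $2^{-k}$ when $A$ is uniformly random. So we can fix $A$ such that none of them is in $L_A$.

All the answers are legal for $L_A$. In Case 1 we have $L(H)-L_A\subseteq L(H)\cap\mathrm{Bad}$, so the word returned is the least negative counterexample. In Case 2 there is no negative counterexample. The word returned is a shortest positive one, because $K$ and $L_A$ agree below length $N$. Thus every conjecture so far is wrong on a word of length at most $N$. ∎

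The proof is unchanged if the learner is also given arbitrary words of $K$, for example as the beginning of a text. It therefore applies to learning from positive data and least negative counterexamples as defined in [JK08].

We next turn to finite targets. The reduction uses lexicographic products of graphs, which Chalermsook, Laekhanukit and Nanongkai [CLN14] applied to the problem of finding small automata consistent with a sample. We rely on Zuckerman's theorem [Zuc07]: for every $\delta>0$, it is NP-hard to approximate the chromatic number $\chi$ of a graph with $r$ vertices within a factor $r^{1-\delta}$.

**Theorem 15** *The class of finite languages is learnable in polynomial time from the two-sided teacher if and only if $\mathrm P=\mathrm{NP}$.*

PROOF. If $\mathrm P=\mathrm{NP}$, then $\Sigma_2^p=\mathrm P$, and Theorem 9 applies.

Conversely, let $\mathbf M$ learn the finite languages within time $p$. Choose an integer $c\ge1$ with $\nu(p(r^4))\le r^c$ for all $r\ge2$, and put $t=2c+2$. Let $\Gamma$ be a graph with $r$ vertices, where $r$ is sufficiently large. Code each vertex by $d=\lceil\log_2r\rceil$ bits, and put $N=4td$.

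Let $L_\Gamma\subseteq\{0,1\}^N$ consist of the words $xy$, where $x$ and $y$ are lists of $2t$ vertices and one of the following holds: $x=y$, or the vertices in the first coordinate where $x$ and $y$ differ are nonadjacent.

*Claim (a): If $\chi(\Gamma)\le r^{1/(2t)}$, then $\mathrm{size}(L_\Gamma)\le r^4$.*

Fix an optimal colouring. An automaton checks that all blocks are vertex codes, and guesses $j\in\{1,\dots,2t+1\}$. It checks that $x_i$ and $y_i$ have the same colour for all $i<j$. If $j\le2t$, it also checks that $x_j$ and $y_j$ are distinct and nonadjacent. Vertices of the same colour are nonadjacent, so this automaton accepts exactly $L_\Gamma$.

It stores $j$, the position, one of at most $r$ colour sequences, one vertex, and part of the current vertex code. This takes $O(tNr^3)$ states and transitions, which proves the claim.

*Claim (b): If a grammar of size at most $p(r^4)$ agrees with $L_\Gamma$ on $\{0,1\}^N$, then $\chi(\Gamma)\le\lceil\sqrt r\ln r\rceil$.*

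Pass to Chomsky normal form with $v\le r^c$ nonterminals. Let $W$ be a nonempty set of vertices, and let $\alpha$ be the largest size of an independent subset of $W$. The grammar generates $xx$ for every $x\in W^{2t}$. Apply Proposition 13 with $k=1$ and $m=td$. By the pigeonhole principle, at least $\mathrm{card}(W)^t/(2vN^2)$ members of $W^{2t}$ lie in one class and agree outside its distinguished segment.

For any two of these lists $x$ and $y$, we have $xy\in L_\Gamma$. Form the prefix tree of their distinguished segments, one vertex of $\Gamma$ per level. The children of each node form an independent set, so the tree has at most $\alpha^t$ leaves. Hence
$$(\mathrm{card}(W)/\alpha)^t\le2vN^2\le r^{c+1}=r^{t/2}.$$
So every $W$ has an independent subset of size at least $\mathrm{card}(W)/\sqrt r$. Removing such subsets repeatedly exhausts the vertices within $\lceil\sqrt r\ln r\rceil$ steps. This proves the claim.

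Now $2^N\le(2r)^{4t}$ is polynomial in $r$. So we can list $L_\Gamma$ and build a deterministic automaton for its complement in polynomial time. By (G1) and (G2), we can then answer both kinds of query in polynomial time.

Run $\mathbf M$ on input $r^4$ for $p(r^4)$ steps. If it outputs a grammar that agrees with $L_\Gamma$ on $\{0,1\}^N$, report $\lceil\sqrt r\ln r\rceil$. Otherwise report $r$. By (b), the number reported is at least $\chi(\Gamma)$. By (a), we report $r$ only when $\chi(\Gamma)>r^{1/(2t)}$. Thus we approximate $\chi(\Gamma)$ within a factor $r^{1-1/(2t)}$, and so $\mathrm P=\mathrm{NP}$. ∎

For identification in the limit of infinite languages, short negative counterexamples are as useful as arbitrary ones [JK08, Theorem 25]. In polynomial time the lengths matter. For a polynomial $q$, call a two-sided teacher *$q$-bounded* if, when the learner's input is $n$, it tests both inclusions only on $\Sigma^{\le q(n)}$.

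**Corollary 16** *If, for some polynomial $q$, the infinite regular languages are learnable in polynomial time from the $q$-bounded teacher, then $\mathrm P=\mathrm{NP}$.*

PROOF. In the preceding proof, replace $L_\Gamma$ by $L_\Gamma\cup\{0^j\mid j>N\}$. Both claims still hold. The new language has polynomially many words of length at most $q(r^4)$, so the bounded teacher can be simulated in polynomial time. ∎

Two questions remain open.

Open Question: Does Theorem 10 hold for infinite regular languages if both the targets and all conjectures are represented by nondeterministic finite automata?

Open Question: How must the time in Corollary 11 depend on $\lambda(L)$?

## 7 Conclusions

The table summarizes what we have proved about polynomial-time learning with context-free conjectures.

| Targets | Teacher | Learnable in polynomial time? |
|---|---|---|
| Infinite context-free | Two-sided or positive-first | Yes |
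| Infinite regular | Negative-first | No |
| Finite | Two-sided | Iff $\mathrm P=\mathrm{NP}$ |
| Infinite regular | Two-sided, polynomially bounded | Only if $\mathrm P=\mathrm{NP}$ |

The difference between the two orders of correction comes from closure properties, since grammars are closed under union but not under intersection. If a grammar is instead read as describing the *forbidden* words, the roles are exchanged. Theorem 10 then says that the languages with infinite context-free complements are learnable in polynomial time from a negative-first teacher.

Theorem 9 is not specific to grammars. Its proof applies to DNF formulas, with a Boolean cube for $X$ and subcubes for the regular sets in Proposition 3. It therefore lowers the oracle in the DNF result of [KL02] from $\Sigma_3^p$ to $\Sigma_2^p$.

Finally, our teachers are idealized. Like the teacher of [JK08], and like any equivalence oracle for context-free grammars, they answer questions that are undecidable in general. Theorem 10 shows that a learner can draw on this ability to avoid exhaustive search whenever the target is infinite. Corollary 16 shows that, unless $\mathrm P=\mathrm{NP}$, it must do so by asking about words far longer than any it could write down.
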